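# Revisiting Small d-Separating Sets: A Short Proof and the Exact Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraint-based causal discovery is efficient only when non-adjacent variables have small d-separating sets. Ganian, Korchemna and Szeider (IJCAI 2024) showed that sets of size $2k^2$ suffice if any two vertices of the skeleton can be separated by at most $k$ edges.

We give (i) a short proof of their theorem, with the better bound $k^2$, which uses nothing beyond the definition of d-separation, (ii) a refinement to $k(k-1)$ for $k\ge 2$, together with a matching example, and (iii) an improved query bound for causal discovery with a super-structure.

## 1 Introduction

A constraint-based algorithm rules out an edge between two variables by finding a set of variables that d-separates them. The cost of testing such a set grows exponentially with its size, so one wants conditions on the causal graph under which small sets exist. The central structural result of Ganian *et al.* [2024, Theorem 3] provides one:

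> If any two vertices of the skeleton can be separated by an edge-cut of size at most $k$, then any two non-adjacent variables have a d-separating set of size at most $2k^2$.

The difficulty lies in colliders. An endpoint of a cut edge may be a collider on a path through that edge, and conditioning on it may then open the path. We consider three questions.

**Q1** *Is there a direct proof in which this difficulty does not arise?*

**Q2** *What is the optimal bound?*

**Q3** *What do the answers imply for causal discovery?*

### 1.1 Results

**Addressing Q1:** A path through an arc never has a collider at the *tail* of that arc. We therefore condition only on tails of cut arcs, and only among the ancestors of the two variables. One formula defines the d-separating set, and two short cases verify it. This gives the bound $k^2$ under the original hypothesis (Theorem 1). The proof, in Section 3, uses no auxiliary lemma, induction, moral graph or flow argument.

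**Addressing Q2:** For every $k\geq 2$, the optimal bound is $k(k-1)$ (Theorems 3 and 4). This is shown in Section 4.

**Addressing Q3:** Suppose we are given an $n$-variable super-structure that satisfies the cut condition, with domains of size $B$. Then $2kn(2B+1)^{(k-1)^2}$ oracle queries suffice to find the skeleton (Theorem 5). This is the subject of Section 5.

### 1.2 Related Work

Ganian *et al.* [2024] approach their theorem through their Lemma 2. It converts an $X$–$Y$ edge-cut of size $\ell$ that does not touch $X$ into a d-separating set of size at most $2\ell$, provided $X$ is not reachable from $Y$. The asymmetric treatment of $X$ and $Y$ comes from their work. Their bound suggests that they too combine up to $k$ cuts of size $k$, and we claim no novelty for that step. Our contribution is the choice of tails among ancestors, which makes the verification immediate and yields their lemma, without the factor 2, as a by-product (Corollary 2).

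Their proceedings paper omits the proofs of the lemma and the theorem. We have not seen an unabridged version and know of no other proof, so our comparison is with the route indicated there.

The two facts about d-separation behind our argument are classical, and we prove what we need of both. Restricting attention to ancestors goes back to Lauritzen *et al.* [1990], and was applied to smallest d-separating sets by Acid and de Campos [1996] and Tian *et al.* [1998]. In particular, Case 2 of our proof is essentially Proposition 1 of Acid and de Campos. The fact that conditioning on a variable disables its outgoing arcs underlies the pruning test for d-separation [Darwiche, 2009, Chapter 4]. Kramer and Savari [2006] used it together with edge-cuts in network coding.

Other parameters that bound the size of conditioning sets include the treewidth of the moral graph [Talvitie and Parviainen, 2020] and, for undirected models, the maximum pairwise vertex-connectivity [Korhonen *et al.*, 2024].

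## 2 Preliminaries

We write $[i]=\{1,\dots,i\}$, with $[0]=\emptyset$. A *causal graph* $\mathcal D$ is a finite directed acyclic graph whose vertices are called *variables*. Its *skeleton* $\underline{\mathcal D}$ is obtained by forgetting the orientations. The *tail* of an arc $U\to W$ is $U$. A vertex $W$ is *reachable* from $U$, or a *descendant* of $U$, if there is a directed path from $U$ to $W$. This includes the case $W=U$.

Unless called directed, a *path* may traverse arcs in either direction. It never repeats a vertex. An *edge-cut* separating $X$ from $Y$ is a set of edges that meets every $X$–$Y$ path. It *touches* the endpoints of its edges. An undirected graph satisfies the *$k$-cut condition* if any two distinct vertices can be separated by an edge-cut of size at most $k$. This condition passes to subgraphs, by restricting the cuts.

**d-Separation.** An inner vertex of a path $\mathcal P$ is a *collider* if both of its arcs on $\mathcal P$ point towards it, and a *non-collider* otherwise. A set $\mathcal S$ of variables *blocks* $\mathcal P$ if

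- some non-collider of $\mathcal P$ lies in $\mathcal S$, or
- some collider of $\mathcal P$ has no descendant in $\mathcal S$.

A set $\mathcal S\subseteq V(\mathcal D)\setminus\{X,Y\}$ *d-separates* $X$ and $Y$, written $X\perp Y\mid\mathcal S$, if it blocks every $X$–$Y$ path.

## 3 Constructing Small d-Separating Sets

We would like to condition on the tails of the arcs in an $X$–$Y$ cut. The only tail that will be unavailable is $X$ itself. For a cut arc $X\to Z$, we therefore use a $Z$–$Y$ cut instead.

**Theorem 1.** *If $\underline{\mathcal D}$ satisfies the $k$-cut condition, then any two non-adjacent variables $X,Y$ are d-separated in $\mathcal D$ by a set of size at most $k^2$.*

*Proof.* Since $\mathcal D$ is acyclic, we may assume that $X$ is not reachable from $Y$. Let $\mathcal H$ be the subgraph of $\mathcal D$ induced by the vertices from which $X$ or $Y$ is reachable. No arc of $\mathcal H$ has tail $Y$, as it would lead on to $X$ or back to $Y$.

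For each vertex $U\ne Y$ of $\mathcal H$, the $k$-cut condition provides a set $\mathcal E_U$ of at most $k$ arcs of $\mathcal H$ that meets every $U$–$Y$ path in $\mathcal H$. Put

$$
\mathcal F=\mathcal E_X\cup\bigcup_{(X\to Z)\in\mathcal E_X}\mathcal E_Z,
\qquad
\mathcal S=\{\text{tails of arcs in }\mathcal F\}\setminus\{X\}.
$$

Here $Z\neq Y$, because $X$ and $Y$ are non-adjacent. We have $\mathcal S\subseteq V(\mathcal H)\setminus\{X,Y\}$. Each arc of $\mathcal E_X$ contributes either its own tail or the at most $k$ tails of one set $\mathcal E_Z$, so $|\mathcal S|\le k^2$. We show that $\mathcal S$ blocks every $X$–$Y$ path $\mathcal P$.

*Case 1: $\mathcal P$ lies in $\mathcal H$.* Then $\mathcal P$ contains an arc of $\mathcal E_X$. If that arc has the form $X\to Z$, then $\mathcal P-X$ is a $Z$–$Y$ path and contains an arc of $\mathcal E_Z$. Either way, $\mathcal P$ contains an arc of $\mathcal F$ whose tail is not $X$. This tail lies in $\mathcal S$ and is a non-collider of $\mathcal P$.

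*Case 2: $\mathcal P$ has a vertex outside $\mathcal H$.* All descendants of this vertex also lie outside $\mathcal H$. Starting from it, follow arcs of $\mathcal P$ in their direction for as long as possible. We cannot reach $X$ or $Y$, so we stop at a collider of $\mathcal P$. This collider has no descendant in $\mathcal H$, and hence none in $\mathcal S$. □

This completes the proof of the theorem of Ganian *et al.* The same two cases also strengthen their Lemma 2, in a form that we use in Section 5.

**Corollary 2.** *Suppose that $X$ is not reachable from $Y$. Let $\mathcal R$ be an edge-cut of $\underline{\mathcal D}$ that separates $X$ from $Y$ and does not touch $X$. Then a d-separating set for $X$ and $Y$ can be obtained by selecting at most one endpoint from each edge of $\mathcal R$.*

*Proof.* Define $\mathcal H$ as above, and let $\mathcal S$ consist of the tails of those arcs of $\mathcal H$ whose underlying edges are in $\mathcal R$. Then $\mathcal S\subseteq V(\mathcal H)\setminus\{X,Y\}$. Every $X$–$Y$ path in $\mathcal H$ contains such an arc and is blocked at its tail. Every other $X$–$Y$ path is blocked as in Case 2. □

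## 4 Limits on the Size of d-Separating Sets

The cuts in the proof of Theorem 1 were arbitrary. Choosing one of them with care gives the optimal bound.

**Theorem 3.** *For $k\ge2$, the bound in Theorem 1 can be replaced by $k(k-1)$.*

*Proof.* Among all valid choices of $\mathcal E_X$, take one with the fewest arcs having tail $X$. Let $X\to Z$ be an arc of $\mathcal E_X$, and suppose that no arc of $\mathcal E_Z$ has tail $X$. Then $X$ and $Z$ remain adjacent in $\mathcal H-\mathcal E_Z$, so $\mathcal E_Z$ also separates $X$ from $Y$ in $\mathcal H$. This contradicts the choice of $\mathcal E_X$.

Hence $\mathcal E_Z$ has at most $k-1$ tails other than $X$. Every arc of $\mathcal E_X$ therefore contributes at most $\max\{1,k-1\}=k-1$ vertices to $\mathcal S$. □

Ganian *et al.* [2024, Figure 1] observed that a small cut touching $X$ need not yield a small d-separating set. The matching example exploits the same phenomenon.

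**Theorem 4.** *For every $k\ge2$, there is a causal graph whose skeleton satisfies the $k$-cut condition and in which some two non-adjacent variables have no d-separating set of size less than $k(k-1)$.*

*Proof.* Take variables $X$, $Y$, $Z_i$ and $W_{ij}$ for $i\in[k]$ and $j\in[k-2]$, with arcs

$$
X\to Z_i\to Y \qquad\text{and}\qquad Z_i\leftarrow W_{ij}\to Y .
$$

This graph is acyclic, and every vertex other than $Y$ has degree at most $k$. Any pair of vertices includes such a vertex, and its incident edges separate the pair. So the $k$-cut condition holds.

Let $\mathcal S$ d-separate $X$ and $Y$. The path $X\to Z_i\to Y$ forces $Z_i\in\mathcal S$. The only collider of the path $X\to Z_i\leftarrow W_{ij}\to Y$ then lies in $\mathcal S$, which forces $W_{ij}\in\mathcal S$. Thus $|\mathcal S|\ge k+k(k-2)=k(k-1)$. □

For $k=1$, the path $X\to Z\to Y$ shows that Theorem 1 is already optimal.

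## 5 Consequences for Discovery with a Super-Structure

We now adopt the algorithmic setting of Ganian *et al.* [2024]. The causal graph $\mathcal D$ is hidden, and we are given a *super-structure* $\mathcal G$, that is, a supergraph of $\underline{\mathcal D}$ on the same $n$ vertices. Conditional independence is assumed to coincide with d-separation. Each variable has $B$ possible values, and testing $X\perp Y\mid\mathcal S$ costs $B^{|\mathcal S|}$ oracle queries, one per assignment of $\mathcal S$.

Their algorithm PC$_{\text{cut}}$ tests subsets of the endpoints of a cut that does not touch $X$. The following variant uses Corollary 2 to select at most one endpoint per edge.

**Theorem 5.** *If $\mathcal G$ satisfies the $k$-cut condition, where $k\geq 1$, then $\underline{\mathcal D}$ can be computed with at most $2kn(2B+1)^{(k-1)^2}$ oracle queries. The cuts that specify these queries can be computed in time $\mathcal O(k^4n^2)$.*

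*Proof.* Let $\mathcal C_{UY}$ denote a minimum edge-cut separating $U$ from $Y$ in $\mathcal G$. For each ordered pair $(X,Y)$ of vertices adjacent in $\mathcal G$, let $\mathcal R$ consist of those edges of

$$
\mathcal C_{XY}\cup\bigcup_{XZ\in\mathcal C_{XY},\ Z\ne Y}\mathcal C_{ZY}
$$

that are not incident to $X$. Test $X\perp Y\mid\mathcal S$ for every set $\mathcal S$ that avoids $Y$ and arises by selecting at most one endpoint from each edge of $\mathcal R$. Output the edges $XY$ of $\mathcal G$ for which no test reports independence, in either order.

*Correctness.* Adjacent variables cannot be d-separated, so all edges of $\underline{\mathcal D}$ are output. Now let $XY$ be an edge of $\mathcal G$ but not of $\underline{\mathcal D}$, ordered so that $X$ is not reachable from $Y$. Every $X$–$Y$ path $\mathcal P$ in $\underline{\mathcal D}$ contains an edge of $\mathcal C_{XY}$. If this edge has the form $XZ$, then $Z\neq Y$ and $\mathcal P-X$ contains an edge of $\mathcal C_{ZY}$. Either way, $\mathcal P$ meets $\mathcal R$. By Corollary 2, applied to the edges of $\mathcal R$ that lie in $\underline{\mathcal D}$, some test reports independence.

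*Cost.* The cut $\mathcal C_{XY}$ consists of $XY$ and at most $k-1$ other edges. Each cut $\mathcal C_{ZY}$ in the union contains $ZX$ or $XY$, so it contributes at most $k-1$ edges to $\mathcal R$. Hence $|\mathcal R|\le(k-1)^2$. A query is specified by choosing, for each edge of $\mathcal R$, either nothing or an endpoint together with a value. So each ordered pair needs at most $(2B+1)^{(k-1)^2}$ queries.

Moreover, $\mathcal G$ has at most $k(n-1)$ edges, by a standard induction: for $n\geq 2$, split the vertices into two non-empty parts joined by at most $k$ edges, and apply the bound to both parts. There are thus at most $2kn$ ordered pairs. Each requires at most $k$ minimum cuts, and each cut is found in time $\mathcal O(k^2n)$ by at most $k+1$ searches for an augmenting path. □

For comparison, Theorem 16 of Ganian *et al.* [2024] states a running time of $(2B)^{2k^2}\mathcal O(nk)$. Theorem 5 improves the resulting bound on the number of queries. We do not claim linear time for computing the cuts.

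## 6 Concluding Remarks

Small edge-cuts give small d-separating sets for two elementary reasons. A path among the ancestors of $X$ and $Y$ is blocked at the tail of a cut arc, and any other path is blocked at a collider. These two observations also lead to the exact bound $k(k-1)$.

The proof uses less than the full $k$-cut condition, since it needs only the cuts between $Y$ and the vertex $X$ or its out-neighbors, and only inside $\mathcal H$. We have not addressed the converse question of Ganian *et al.*, which asks whether many edge-disjoint paths in a skeleton force large d-separating sets under some orientation.

## References

[Acid and de Campos, 1996] Silvia Acid and Luis M. de Campos. An algorithm for finding minimum d-separating sets in belief networks. In *Proceedings of UAI 1996*. arXiv:1302.3549.

[Darwiche, 2009] Adnan Darwiche. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press, 2009.

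[Ganian *et al.*, 2024] Robert Ganian, Viktoriia Korchemna, and Stefan Szeider. Revisiting causal discovery from a complexity-theoretic perspective. In *Proceedings of IJCAI 2024*, pages 3377–3385.

[Korhonen *et al.*, 2024] Tuukka Korhonen, Fedor Fomin, and Pekka Parviainen. Structural perspective on constraint-based learning of Markov networks. In *Proceedings of AISTATS 2024*, PMLR 238.

[Kramer and Savari, 2006] Gerhard Kramer and Serap A. Savari. Edge-cut bounds on network coding rates. *Journal of Network and Systems Management*, 14(1):49–67, 2006.

[Lauritzen *et al.*, 1990] Steffen L. Lauritzen, A. Philip Dawid, Birgitte N. Larsen, and Hanns-Georg Leimer. Independence properties of directed Markov fields. *Networks*, 20(5):491–505, 1990.

[Talvitie and Parviainen, 2020] Topi Talvitie and Pekka Parviainen. Learning Bayesian networks with cops and robbers. In *Proceedings of PGM 2020*, PMLR 138, pages 473–484.

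[Tian *et al.*, 1998] Jin Tian, Azaria Paz, and Judea Pearl. Finding minimal d-separators. Technical Report R-254, UCLA, 1998.
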